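# Value-at-Risk Policy Optimization with Few Posterior Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The Value-at-Risk (VaR) Bellman operator gives percentile guarantees in offline reinforcement learning. It is evaluated on finitely many models drawn from the posterior, and the same models are reused in every iteration. We ask how many models are needed in a tabular discounted MDP with bounded rewards, when the posterior may correlate different states.

With $S$ states, $A$ actions, risk level $\alpha$ and a constant relative slack in that level, reuse estimates the optimal *values* from $O(\log(SA)/\alpha)$ models. The *policy* it returns, however, can overfit until the number of models is of order $S/\alpha$. We give a randomized variant of value iteration that avoids this. For every posterior, it returns a policy that is optimal up to a relative slack $\varepsilon$ in the level and an additive error $\eta$, using $\tilde O(1/(\alpha\varepsilon^2))$ models. The dependence on $S$, $A$, the horizon and $1/\eta$ is polylogarithmic, and the bound is optimal up to logarithms. As a consequence, the minimax sample complexity of planning with a generative model is attainable, up to logarithms and at every accuracy, even when the samples of different state-action pairs are arbitrarily dependent.

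## 1 Introduction

Offline reinforcement learning must choose a policy from data that determine the transition probabilities only roughly. The Bayesian approach represents the remaining uncertainty by a posterior, and the percentile criterion asks for the largest return that can be promised with high posterior probability [6]. Lobo, Cousins, Zick and Petrik [13] optimize a lower bound on this criterion by replacing each Bellman backup with its posterior $\alpha$-quantile.

These quantiles rarely have a closed form. The algorithm of [13] therefore draws $M$ models from the posterior and runs value iteration with empirical quantiles. A model may cost a long Markov chain simulation or the training of an ensemble member, so $M$ is a scarce resource. The sampling error is bounded in [13] for one update at a fixed value function. After the first iteration, though, the value function depends on the very models that evaluate it. When states share uncertain parameters, the algorithm may fit its own posterior sample.

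**Our Contributions.** We study two questions: a) *Does VaR value iteration overfit the models that it reuses?* b) *Can a near-optimal VaR policy be computed with roughly as many models as a single update needs?* We allow any posterior, assume rewards in $[0,1]$, and tolerate a relative error $\varepsilon$ in the risk level and an additive error $\eta$ in value.

Both answers are yes. Under reuse, the values are accurate with logarithmically many models (Proposition 4.1). Yet with fewer than order $S/\alpha$ models, the policy can lose a constant with probability $\Omega(S^{-1/2})$, or lose $\Omega(S^{-1/2})$ with constant probability (Theorem 4.2).

Our main result is an algorithm that needs only $\tilde O(1/(\alpha\varepsilon^2))$ models (Theorem 3.3), with a lower bound that matches up to logarithms (Theorem 3.4). In each round it tosses a coin, and either raises the risk level slightly or lowers its value estimate using a new batch. We show that the errors left by these two moves add up to at most the current error, apart from a negligible iteration term. The coin therefore halves the error in expectation, whatever the discount factor. Section 5 applies the algorithm to ordinary MDPs whose simulator shares randomness across states.

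### 1.1 Related Work

The percentile criterion is usually approximated by robust MDPs [3] or by the VaR operator [13]. The same quantile recursion is used for online learning in [16], and [4] studies dynamic programming under general risk measures on the model. Our concern is the number of posterior draws needed to solve the recursion.

Three general methods control the reuse of samples. Uniform convergence costs a factor linear in $S$. Drawing a new batch for every sweep costs a factor linear in the horizon. Adaptive data analysis [7] answers $q$ adaptive quantile queries at about $\sqrt q$ times the cost of one [9], and a square-root dependence cannot be avoided for unrestricted adaptive queries [17]. We know of no earlier bound for general posteriors that is polylogarithmic in both the number of states and the horizon.

For ordinary MDPs with a generative model, the minimax rate is $\tilde\Theta(H^3/\xi^2)$ samples per pair, where $H$ is the horizon and $\xi$ the accuracy [2, 15]. Variance-reduced value iteration attains it for $\xi\le1$ [15] and for $\xi\le\sqrt H$ [11]. Li et al. [12], building on [1], cover all $\xi\le H$ by a leave-one-out argument that uses independence between state-action pairs. Planning with shared randomness goes back to [14], whose bounds grow with the complexity of the policy class.

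We borrow several ideas. Certifying a policy by a Bellman subsolution is the monotonicity technique of [15]. Random thresholds are a standard way to stabilize estimates [10]. The second construction in Theorem 4.2 adapts the tracing attack of [8], and Proposition 4.3 is a sampling-and-discarding argument in the style of [5].

## 2 Preliminaries

Consider an MDP with $S$ states, $A$ actions, known reward vectors $r_{s,a}\in[0,1]^S$ and discount $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. Policies are stationary and deterministic, and $V^\pi_P$ is the value function of $\pi$ in the model $P$. The random model $\tilde P=(\tilde p_{s,a})$ has an arbitrary joint law, the *posterior*, which we access through independent draws. Vector inequalities and the minimum $\wedge$ are coordinatewise.

**VaR Bellman Operators.** For $\beta\in[0,1)$, let $\mathrm{VaR}_\beta[X]=\inf\{t:\Pr[X\le t]>\beta\}$. Then
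$$\Pr[X<\mathrm{VaR}_\beta[X]]\le\beta\le\Pr[X\le \mathrm{VaR}_\beta[X]].\tag{1}$$
Following [13], define
$$Q_\beta v(s,a)=\mathrm{VaR}_\beta\big[\tilde p_{s,a}^\top(r_{s,a}+\gamma v)\big],$$
$$T_\beta v(s)=\max_aQ_\beta v(s,a),\qquad T^\pi_\beta v(s)=Q_\beta v(s,\pi(s)).$$
These operators are nondecreasing in $v$ and $\beta$, preserve $[0,H]^S$, and satisfy $T(v+c\mathbf 1)=Tv+\gamma c\mathbf 1$. They are therefore $\gamma$-contractions in the supremum norm. Their fixed points are denoted $v_\beta$ and $v^\pi_\beta$.

We use the *comparison principle* throughout. If $F$ is a monotone contraction with fixed point $x^*$, then $x\le Fx$ implies $x\le x^*$, and $x\ge Fx$ implies $x\ge x^*$.

**Sampled Models.** Given a batch of $m$ models, $\hat Q_\beta$, $\hat T_\beta$ and $\hat T^\pi_\beta$ are the same operators for the empirical distribution. Thus $\hat Q_\beta v(s,a)$ is the $(\lfloor\beta m\rfloor+1)$-th smallest sampled backup. The *reuse algorithm* is the value iteration of [13] run to convergence. It draws $M$ models once and returns the fixed point $\hat v$ of $\hat T_\alpha$ with a greedy policy $\hat\pi$.

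**Accuracy.** Quantiles can jump, so sampling error must be allowed to move the level. Throughout, $\alpha,\varepsilon,\zeta\in(0,1/2]$, $\eta\in(0,H]$ and $\alpha_\pm=(1\pm\varepsilon)\alpha$. The parameter $\zeta$ bounds the probability that an algorithm fails.

**Definition 2.1.** A policy $\pi$ is *$(\varepsilon,\eta)$-optimal* if $v^\pi_{\alpha_+}\ge v_{\alpha_-}-\eta\mathbf 1$.

The next example shows how reuse can miss this target.

**Example 2.2.** Let $\alpha\le1/4$, $\gamma\ge1/2$ and $k=\lfloor\alpha M\rfloor+1$. The MDP has a root, $8k$ leaves, and two absorbing states, *win* and *lose*, that pay nothing further. The action *stop* moves to *lose*, paying $1/2$ at a leaf and $3\gamma/4$ at the root. The action *go* has an uncertain successor. It pays $1$ if that successor is *win* and $0$ otherwise. There are three kinds of model:

- With probability $\alpha$, the model is *marked* with a uniformly random leaf $j$. Then *go* wins at leaf $j$, loses at all other leaves, and leads from the root to $j$.
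- With probability $3\alpha/4$, it is *spoiled*. Then *go* wins at every leaf and loses at the root.
- Otherwise *go* wins everywhere.

Suppose the batch has exactly $k$ marked models and fewer than $k$ spoiled ones. If leaf $j$ occurs as a mark, then fewer than $k$ models lose there, so $\hat v(j)=1$. At every other leaf, $\hat\pi$ stops and obtains $1/2$. Each sampled marked model now leads from the root to a leaf of value $1$. Hence *go* has empirical value at least $\gamma$ at the root, and $\hat\pi$ selects it.

A new model is spoiled or has an unseen mark with probability at least $3\alpha/4+7\alpha/8>3\alpha/2$. So $v^{\hat\pi}_{3\alpha/2}(\text{root})\le\gamma/2$, although stopping guarantees $3\gamma/4$. The policy has memorized the marks in its batch.

## 3 Capped VaR Framework

We maintain an optimistic vector $u$, called the cap, and measure how much of it cannot be certified. For $u\in[0,H]^S$, let $y(u,\beta)$ be the fixed point of the monotone contraction $x\mapsto u\wedge T_\beta x$. Define the *gap*
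$$g(u,\beta)=u-y(u,\beta).$$
All proofs are in the appendix.

**Proposition 3.1 (Largest Certifiable Vector).** The vector $y(u,\beta)$ is the largest $x$ with $x\le u$ and $x\le T_\beta x$. It is nonnegative and nondecreasing in $u$ and $\beta$, and $y(H\mathbf 1,\beta)=v_\beta$.

We can reduce the gap by raising the level or by lowering the cap. The next result says that one move removes what the other leaves.

**Proposition 3.2 (Gap Splitting).** Let $\beta\le\beta'$, $y=y(u,\beta)$ and $y'=y(u,\beta')$. Suppose an empirical operator $\hat T$ satisfies
$$\hat Ty\ge T_\beta y,\qquad \hat Ty'\le T_{\beta'}y'.\tag{2}$$
Let $u^+$ be the result of $J\ge1$ iterations of $z\mapsto u\wedge\hat Tz$, starting from $u$. Then $y(u^+,\beta)=y$ and
$$g(u^+,\beta)+g(u,\beta')\le g(u,\beta)+\gamma^JH\mathbf 1 .$$

Condition (2) involves just two vectors, and both are determined before the batch is drawn. The iterates themselves may overfit, and $J$ may be arbitrarily large.

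### 3.1 Dynamic Programming Algorithm

The gap is unknown, so we choose between the two moves at random. Set
$$R=\Big\lceil\log_2\frac{4SH^2}{\eta\zeta}\Big\rceil,\qquad \tau=\frac{\varepsilon\alpha}{R+1},\qquad J=\lceil RH\rceil,\qquad m=\Big\lceil\frac{3\alpha}{\tau^2}\ln\frac{4SA(R+1)}{\zeta}\Big\rceil .$$

**Algorithm 1: Capped VaR Value Iteration**

1. Set $u\leftarrow H\mathbf 1$ and $\beta\leftarrow\alpha_-$.
2. For each of $R$ rounds, toss a fair coin.
   - *Heads:* set $\beta\leftarrow\beta+2\tau$.
   - *Tails:* draw $m$ new models. Starting from $z=u$, apply $z\leftarrow u\wedge\hat T_{\beta+\tau}z$ a total of $J$ times. Then set $u\leftarrow z$.
3. Draw $m$ new models and choose $\pi(s)\in\arg\max_a\hat Q_{\beta+\tau}u(s,a)$.
4. Return $\pi$ and $\ell=u-\eta\mathbf 1$.

The algorithm performs $O(R^2H)$ sweeps, each costing $O(mS^2A)$ arithmetic operations.

### 3.2 Performance Guarantees

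**Theorem 3.3 (Performance).** For every posterior, Algorithm 1 draws at most
$$(R+1)m=O\!\left(\frac1{\alpha\varepsilon^2}\,\log^3\!\Big(\frac{SH^2}{\eta\zeta}\Big)\log\frac{SAR}{\zeta}\right)$$
models. With probability at least $1-\zeta$, its output satisfies $\ell\le T^\pi_{\alpha_+}\ell$ and
$$v_{\alpha_-}-\eta\mathbf 1\le\ell\le v^\pi_{\alpha_+}.$$
In particular, $\pi$ is then $(\varepsilon,\eta)$-optimal.

The inequality $\ell\le T^\pi_{\alpha_+}\ell$ is a certificate under the true posterior. By (1), the Bellman inequality for $\ell$ fails at any one state with posterior probability at most $\alpha_+$. The union bound of [13] then gives $\Pr[V^\pi_{\tilde P}\ge\ell]\ge1-S\alpha_+$.

The proof does not use linearity of the backups. It applies to any random monotone backups $X_{s,a}$ with $X_{s,a}(0)\in[0,1]$ and $X_{s,a}(v+c\mathbf 1)=X_{s,a}(v)+\gamma c$.

**Theorem 3.4 (Lower Bound).** Let $\alpha\le1/4$, $\eta<1/2$, $S\ge3$ and $A\ge2$. Suppose an algorithm draws at most $M$ models and, on every instance, returns an $(\varepsilon,\eta)$-optimal policy with probability at least $1-\zeta$. Then
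$$M\ge\frac1{18\alpha\varepsilon^2}\ln\frac{S-2}{8\zeta}.$$

In this range, only the logarithmic factors in Theorem 3.3 can be improved.

## 4 Comparison with Sample Reuse

We now identify which guarantees survive when a single batch is reused.

**Proposition 4.1 (Upper Bounds for Reuse).** Each of the following holds with probability at least $1-\zeta$.

1. If $\alpha M\ge3\varepsilon^{-2}\ln(2SA/\zeta)$, then $v_{\alpha_-}\le\hat v\le v_{\alpha_+}$.
2. If $\alpha M\ge3\varepsilon^{-2}\ln(2SA^S/\zeta)$, then $v_{\alpha_-}\le\hat v\le v^{\hat\pi}_{\alpha_+}$.

The first part says that some policy achieves the reported values at level $\alpha_+$. The second says that the returned policy does, at a cost linear in $S$. This cost is real.

**Theorem 4.2 (Overfitting).** There are absolute constants $c,C>0$ with the following property. Let $\alpha\le1/4$, $\gamma\ge1/2$ and $C\le\alpha M\le cS$. For each case below, there is an instance with $S$ states and two actions on which
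$$v^{\hat\pi}_{3\alpha/2}(s)\le v_0(s)-d\quad\text{at some state }s:$$

1. $d=1/8$, with probability at least $c/\sqrt{\alpha M}$;
2. $d=c/\sqrt{\alpha M}$, with probability at least $3/4$.

Here $v_0\le v_{\alpha_-}$ is the worst-case value, so $\hat\pi$ is not $(\varepsilon,\eta)$-optimal for any $\eta<d$. For two actions, constant $\varepsilon$ and $\zeta$, and $\eta$ a small multiple of $S^{-1/2}$, reuse thus becomes reliable only at $M=\Theta(S/\alpha)$. Algorithm 1 needs $\tilde O(1/\alpha)$ models. At the level $\alpha=\delta/S$ prescribed in [13], these are $\Theta(S^2/\delta)$ and $\tilde O(S/\delta)$. The hard instances have dependent rows, and we claim no such lower bound for independent rows.

The percentile guarantee is a weaker requirement, because it lets one state spend the risk budget of all the others. It survives reuse.

**Proposition 4.3 (Percentile Guarantee).** Suppose $S\alpha\le1$ and $\alpha M\ge12\varepsilon^{-2}\ln(AM/\zeta)$. With probability at least $1-\zeta$ over the batch,
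$$\Pr\nolimits_{\tilde P}\big[V^{\hat\pi}_{\tilde P}\ge\hat v\big]\ge1-(1+\varepsilon)S\alpha .$$

This guarantee is informative only for $\alpha<1/S$. Theorem 3.3 also applies at constant levels, which the next section requires.

## 5 Planning with Shared Randomness

Consider an ordinary MDP with unknown model $P^*$ and optimal value function $V^*$. One *call* to a simulator returns a next state for every pair $(s,a)$. Calls are independent and identically distributed, and each next state has the correct marginal $p^*_{s,a}$. Within a call the dependence is arbitrary. For example, all pairs may be driven by one random seed or by one recorded demand.

**Theorem 5.1 (Dependent Generative Model).** For every $\xi\in(0,H]$, one can compute a policy that satisfies $V^\pi_{P^*}\ge V^*-\xi\mathbf 1$ with probability at least $1-\zeta$, using
$$O\!\left(\frac{H^3}{\xi^2}\,R^3\log\frac{SAR}{\zeta}\right)\text{ calls},\qquad R=\Big\lceil\log_2\frac{8SH^2}{\xi\zeta}\Big\rceil .$$

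The method is a median of means: we treat the empirical model of a block of calls as one posterior draw and run Algorithm 1 at level $1/2$. Up to logarithms, this extends the full-range guarantee of [12] from independent to arbitrarily dependent state-action pairs.

## 6 Conclusion

VaR value iteration can report accurate values while returning a policy that has memorized its posterior sample. A cap and a random schedule of risk levels prevent this at a polylogarithmic cost over a single update. The factor $R^3$ is substantial for small problems, and we have not evaluated the method empirically. Whether that factor can be removed is open.

## A Proofs for Section 3

**Lemma A.1 (One Fixed Vector).** Let $0\le\beta-\tau<\beta+\tau\le\alpha_+$. Fix $v,s,a$ and draw $m$ models. Each of the events
$$\hat Q_\beta v(s,a)<Q_{\beta-\tau}v(s,a),\qquad \hat Q_\beta v(s,a)>Q_{\beta+\tau}v(s,a)$$
has probability at most $\exp(-m\tau^2/(3\alpha))$.

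*Proof.* In the first event, more than $\beta m$ backups lie strictly below $Q_{\beta-\tau}v(s,a)$. By (1), each does so with probability at most $\beta-\tau$. In the second event, at most $\beta m$ backups lie at or below $Q_{\beta+\tau}v(s,a)$, and each does so with probability at least $\beta+\tau$. Apply the Chernoff bound, using the binary relative entropy estimate $\mathrm{kl}(x,y)\ge(x-y)^2/(2\max\{x,y\})$ and $2\alpha_+\le3\alpha$. ∎

### A.1 Proof of Proposition 3.1

The two inequalities on $x$ say together that $x\le u\wedge T_\beta x$. The fixed point satisfies this, and it dominates every other solution by comparison. The set of solutions contains $0$ and grows with $u$ and $\beta$. Finally, $v_\beta\le H\mathbf 1$, so $v_\beta$ is the fixed point when $u=H\mathbf 1$. ∎

### A.2 Proof of Proposition 3.2

The map $Fz=u\wedge\hat Tz$ is a monotone $\gamma$-contraction, and (2) gives $Fy\ge y$ and $Fy'\le y'$. Since $u\ge y$ and $\|u-y'\|_\infty\le H$,
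$$y\le F^Jy\le F^Ju=u^+\le F^Jy'+\gamma^JH\mathbf 1\le y'+\gamma^JH\mathbf 1 .$$
We have $y\le u^+\le u$ and $y\le T_\beta y$, so Proposition 3.1 gives $y(u^+,\beta)=y$. Therefore
$$g(u^+,\beta)+g(u,\beta')=(u^+-y)+(u-y')\le u-y+\gamma^JH\mathbf 1 .\qquad∎$$

### A.3 Proof of Theorem 3.3

Throughout the algorithm, $u\in[0,H]^S$ and $\beta+2\tau\le\alpha_-+2(R+1)\tau=\alpha_+$. Let $(u_t,\beta_t)$ be the state after round $t$, and put $y_t=y(u_t,\beta_t)$ and $g_t=u_t-y_t$. For the analysis, draw a batch before every coin toss and discard it on heads. This does not change the law of the output.

*Good batches.* Call the batch of round $t$ good if (2) holds with
$$u=u_{t-1},\qquad \beta=\beta_{t-1},\qquad \beta'=\beta_{t-1}+2\tau,\qquad \hat T=\hat T_{\beta_{t-1}+\tau}.$$
Call the final batch good if
$$Q_{\beta_R}u_R\le\hat Q_{\beta_R+\tau}u_R\le Q_{\beta_R+2\tau}u_R$$
at every pair. In each case, the vectors involved are determined by the past. Lemma A.1 and a union bound over $2SA$ events show that a batch is bad with probability at most $\zeta/(2(R+1))$. All batches are therefore good with probability at least $1-\zeta/2$.

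*The gap shrinks.* Let $I_t$ be the indicator that the first $t$ batches are good, with $I_0=1$. Condition on the past and on batch $t$, and average over the coin. Proposition 3.2 and $I_t\le I_{t-1}$ give
$$\mathbb E[I_tg_t]\le\tfrac12\mathbb E[I_{t-1}g_{t-1}]+\tfrac12\gamma^JH\mathbf 1 .$$
Since $g_0\le H\mathbf 1$ and $\gamma^J\le e^{-J/H}\le2^{-R}$, we obtain $\mathbb E[I_Rg_R]\le2^{1-R}H\mathbf 1$. The gap is nonnegative, so Markov's inequality and a union bound over states yield
$$\Pr\big[I_R=1,\ \|g_R\|_\infty>\eta/H\big]\le2^{1-R}SH^2/\eta\le\zeta/2 .$$
With probability at least $1-\zeta$, then, all batches are good and $g_R\le(1-\gamma)\eta\mathbf 1$. We work on this event.

*The lower bound on $\ell$.* Heads cannot decrease $y_t$, by Proposition 3.1. Tails leaves it unchanged, by Proposition 3.2. Hence $u_R\ge y_R\ge y_0=v_{\alpha_-}$, and $\ell\ge v_{\alpha_-}-\eta\mathbf 1$.

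*The certificate.* The final batch is good and $\pi$ is greedy, so
$$T^\pi_{\alpha_+}u_R\ge\hat T^\pi_{\beta_R+\tau}u_R=\hat T_{\beta_R+\tau}u_R\ge T_{\beta_R}u_R\ge T_{\beta_R}y_R\ge y_R\ge u_R-(1-\gamma)\eta\mathbf 1 .$$
Subtracting $\gamma\eta\mathbf 1$ gives $T^\pi_{\alpha_+}\ell\ge\ell$. Comparison gives $\ell\le v^\pi_{\alpha_+}$. ∎

### A.4 Proof of Theorem 3.4

Take $n=S-2$ leaves and the two absorbing states of Example 2.2. Any extra actions duplicate *stop*. In each model, independently across leaves, *go* loses at leaf $j$ with probability $\theta_j\in\{\alpha_-,(1+2\varepsilon)\alpha\}$ and wins otherwise.

If $\theta_j=\alpha_-$, then $v_{\alpha_-}(j)=1$, so an $(\varepsilon,\eta)$-optimal policy must go. Otherwise *go* has value $0$ at level $\alpha_+$ while $v_{\alpha_-}(j)=1/2$, so the policy must stop. The algorithm must therefore identify every $\theta_j$.

Choose the $\theta_j$ independently and uniformly. The testing problems are independent, so the best probability of solving all of them is $(1-\kappa)^n$, where $\kappa$ is the Bayes error of one. The Bretagnolle–Huber inequality gives
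$$\kappa\ge\tfrac14\exp\big(-M\,\mathrm{kl}(\alpha_-,(1+2\varepsilon)\alpha)\big)\ge\tfrac14\exp(-18\alpha\varepsilon^2M).$$
Here we used $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ with $\alpha\le y\le1/2$. Now $(1-\kappa)^n\ge1-\zeta$ forces $n\kappa\le-\ln(1-\zeta)\le2\zeta$, which rearranges to the claim. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 4.1

Use Lemma A.1 with $\beta=\alpha$ and $\tau=\varepsilon\alpha$, so that each bad event has probability at most $\exp(-\alpha M\varepsilon^2/3)$. Outside $2SA$ such events,
$$\hat T_\alpha v_{\alpha_-}\ge v_{\alpha_-},\qquad \hat T_\alpha v_{\alpha_+}\le v_{\alpha_+}.$$
Comparison proves part 1.

For part 2, replace the second inequality by $\hat T^\pi_\alpha v^\pi_{\alpha_+}\le v^\pi_{\alpha_+}$ for all $A^S$ policies. There are at most $SA+SA^S\le2SA^S$ bad events. Since $\hat v$ is the fixed point of $\hat T^{\hat\pi}_\alpha$, comparison gives $\hat v\le v^{\hat\pi}_{\alpha_+}$. ∎

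### B.2 Proof of Theorem 4.2

Put $\lambda=\alpha M$ and $k=\lfloor\lambda\rfloor+1$. Both instances use $O(\lambda)$ states, and we pad them to $S$ states with absorbing ones.

We use a standard consequence of Stirling's formula. For every $L$ there is $c_L>0$ such that a binomial variable with sufficiently large standard deviation $w$ has mass at least $c_L/w$ at each integer within $Lw$ of its mean.

*Case 1.* Take Example 2.2. The batch has exactly $k$ marked models with probability $\Omega(\lambda^{-1/2})$. Given this, the number of spoiled models has mean
$$(M-k)\frac{3\alpha/4}{1-\alpha}<\frac{3k}4 .$$
By Markov's inequality, it is less than $k$ with probability at least $1/4$. The loss at the root is then at least $\gamma/4\ge1/8$.

*Case 2: the instance.* Let $n=\lceil C_1\lambda\rceil$, with the absolute constant $C_1$ chosen below. There are leaves $(i,j)$ for $i\in\{1,\dots,n\}$ and $j\in\{\pm1\}$, and one root for each $\theta\in\{0,1/n,\dots,1\}$. The actions, rewards and absorbing states are as in Example 2.2, except that stopping at root $\theta$ pays $\gamma(1+\theta)/2$.

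With probability $1-2\alpha$, *go* wins everywhere. Otherwise the model is marked with a uniform $\sigma\in\{\pm1\}^n$. In that model, *go* wins at each leaf $(i,\sigma_i)$ and loses at each leaf $(i,-\sigma_i)$. From any root it moves uniformly to the $n$ leaves $(i,\sigma_i)$.

Let $x_{i,j}$ be the indicator that fewer than $k$ sampled models lose at $(i,j)$. Then $\hat v(i,j)=(1+x_{i,j})/2$, and $\hat\pi$ stops there exactly when $x_{i,j}=0$. Hence $v^{\hat\pi}_{3\alpha/2}\le\hat v$ at every leaf. At a root, the backup of $\hat v$ under *go* and mark $\sigma$ is
$$\frac\gamma2\big(1+Y(\sigma)\big),\qquad Y(\sigma)=\frac1n\sum_{i=1}^nx_{i,\sigma_i}.$$

*Sampled marks score higher.* Let $K$ be the number of marked models in the batch. By Chebyshev's inequality, $|K-2\lambda|\le4\sqrt\lambda$ with probability at least $7/8$. Condition on such a value of $K$. For large $C$, we have $K\le3k$.

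For a new uniform mark, $Y$ is an average of $n$ independent Bernoulli variables with mean $\mu=\Pr[\mathrm{Bin}(K,\frac12)<k]$. A sampled model never loses at its own leaves. For any one sampled mark, $Y$ is therefore an average of $n$ independent Bernoulli variables with mean
$$\Pr[\mathrm{Bin}(K-1,\tfrac12)<k]=\mu+\Delta,\qquad \Delta=\tfrac12\Pr[\mathrm{Bin}(K-1,\tfrac12)=k-1]\ge\frac{c_1}{\sqrt\lambda},$$
where $c_1>0$ is absolute. Choose $C_1$ so that $\exp(-n\Delta^2/8)\le1/100$. By Hoeffding's inequality, a one-sided deviation of $\Delta/4$ has probability at most $1/100$ for either kind of mark. Markov's inequality gives two conclusions:

- Except with probability $K/(100k)\le0.03$, fewer than $k$ sampled marks have $Y<\mu+3\Delta/4$.
- Except with probability $0.08$, at least $7/8$ of all possible marks have $Y\le\mu+\Delta/4$.

The condition on $K$ and both conclusions hold together with probability at least $1-0.125-0.11>3/4$.

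*The loss.* We have $\mu+\Delta\le1$ and $n\Delta\ge n\Delta^2\ge4$. Some root therefore has $\theta\in[\mu+\Delta/2,\ \mu+3\Delta/4)$. By the first conclusion, $\hat\pi$ chooses *go* there. By the second, the true backup is at most $\gamma(1+\mu+\Delta/4)/2$ with posterior probability at least $7\alpha/4>3\alpha/2$. This number bounds $v^{\hat\pi}_{3\alpha/2}$ at that root, whereas stopping guarantees $\gamma(1+\theta)/2$. The loss is at least $\gamma\Delta/8\ge c_1/(16\sqrt\lambda)$. ∎

### B.3 Proof of Proposition 4.3

Put $\delta=S\alpha$. Say that a model $P$ *violates* $(\pi,v)$ if $p_{s,\pi(s)}^\top(r_{s,\pi(s)}+\gamma v)<v(s)$ for some $s$. If it does not, then $V^\pi_P\ge v$ by comparison. By (1) applied to the empirical distribution, at most $\delta M$ sampled models violate $(\hat\pi,\hat v)$.

At each state, some sampled model attains the empirical quantile. Thus $\hat v$ is the ordinary value of $\hat\pi$ in a Markov chain assembled from one sampled row per state. The output is therefore one of at most $(AM)^S$ candidates, each indexed by a policy and $S$ sample indices.

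Fix such an index and condition on the models it names. At least $M-S$ other models remain independent. Suppose the candidate has violation probability above $(1+\varepsilon)\delta$. The hypotheses imply $M\ge3S/\varepsilon$, so the expected number of violations among the other models is at least $(1+\varepsilon/2)\delta M$. By the Chernoff bound, that number is at most $\delta M$ with probability at most $\exp(-\varepsilon^2\delta M/12)$. A union bound gives total failure probability at most
$$(AM)^S\exp(-\varepsilon^2S\alpha M/12)\le\zeta^S\le\zeta.\qquad∎$$

## C Proof of Theorem 5.1

Let $n=\lceil100H^3/\xi^2\rceil$, and let $\tilde P$ be the empirical model of $n$ calls. Its law plays the role of the posterior, and disjoint blocks of calls give independent draws. We first show that
$$\|v^\pi_\beta-V^\pi_{P^*}\|_\infty\le\xi/4\qquad\text{for every }\pi\text{ and every }\beta\in[\tfrac13,\tfrac23].\tag{3}$$
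The argument is the total-variance method of [2].

Write $x=v^\pi_\beta\in[0,H]^S$. Let $P$ be the true transition matrix of $\pi$, and let $G=(I-\gamma P)^{-1}$, which is nonnegative with row sums $H$. Let $\mu_s$ and $\sigma_s^2$ be the mean and variance of $r_{s,\pi(s)}(s')+\gamma x(s')$ for $s'\sim P(s,\cdot)$. Put $e=x-\mu$, so that $x-V^\pi_{P^*}=Ge$.

The entry $x_s$ is a $\beta$-quantile of a variable with mean $\mu_s$ and variance $\sigma_s^2/n$. Cantelli's inequality and (1) give $|e|\le\sqrt{2/n}\,\sigma$.

For $r\in[0,1]$ and $t\in[0,H]$, we have $(r+\gamma t)^2\le2H+\gamma t^2$. Also $\mu^2\ge x^2-2H|e|$, with squares taken coordinatewise. Hence
$$\sigma^2\le2H\mathbf 1+2H|e|-(I-\gamma P)x^2 .$$
Set $D=\|G|e|\|_\infty$. Multiplying by $G$ gives $G\sigma^2\le(2H^2+2HD)\mathbf 1$. By Cauchy–Schwarz,
$$D^2\le\frac{2H}n\|G\sigma^2\|_\infty\le\frac{4H^3}n+\frac{4H^2}nD .$$
Therefore $D\le2\sqrt{H^3/n}+4H^2/n\le\xi/5+\xi/25$, where the last step uses $\xi\le H$. This proves (3).

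Now run Algorithm 1 with $\alpha=1/2$, $\varepsilon=1/3$ and $\eta=\xi/2$. Let $\pi$ be its output, and let $\pi^*$ be optimal for $P^*$. By Theorem 3.3 and (3), with probability at least $1-\zeta$,
$$V^\pi_{P^*}\ge v^\pi_{2/3}-\tfrac\xi4\mathbf 1\ge v_{1/3}-\tfrac{3\xi}4\mathbf 1\ge v^{\pi^*}_{1/3}-\tfrac{3\xi}4\mathbf 1\ge V^*-\xi\mathbf 1 .$$
The number of calls is at most $n(R+1)m$, which is the stated bound. ∎
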